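\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\rd}{\mathrm d}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\pr}[1]{\textup{(\textsf{#1})}}

\title{Universality of Geometric Annealing: \\ Wasserstein Length, Transport Maps and Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annealing toward a multimodal target can follow a path of exponential Wasserstein length. We determine, up to polynomial factors, which smooth targets admit a short, smooth path that can be evaluated efficiently. We allow a small total variation error and independent Gaussian auxiliary coordinates. The existence of such a path is then equivalent to each of the following: a normalizing flow of polynomial size, a mixture of such flows with polynomially bounded importance weights, and an efficient bits-back code of logarithmic redundancy. Moreover, the path can always be taken to be geometric annealing from a Gaussian, with a polynomial Poincar\'e constant at every temperature. A uniform Poincar\'e inequality is known to suffice for fast population training of transport; in this sense, it is also necessary for efficient transport to exist. We further show that the auxiliary coordinates can be omitted exactly when the code has short codewords. No assumption is made on the number or shape of the modes.
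\end{abstract}

\section{Introduction}

Annealing reaches a difficult distribution $p$ through a path of distributions that starts at a simple reference $b$. The usual choice is the geometric path $b^{1-\beta}p^\beta$. It can be followed by Markov transitions \citep{neal2001} or by a learned velocity field \citep{mate2023,albergo2025}. In both cases the cost depends on the geometry of the path.

Recent work makes this dependence precise. \citet{guo2025,guo2026} bound the cost of annealed sampling and of normalizing constant estimation by the Wasserstein action of the path, and \citet{he2026} develop a discrete counterpart. A Poincar\'e inequality holding uniformly along the path controls this action \citep{chemseddine2025}. \citet{chen2026} show that it also gives exponential convergence when a velocity field is trained on the population residual of the continuity equation. On the negative side, Poincar\'e constants can deteriorate exponentially along the geometric path \citep{chehab2025}. The path can also be exponentially long when mass has to pass between modes \citep{guo2026,chen2026}.

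The proposed remedies are of two kinds. One changes the path, by design \citep{tawn2020} or by learning it \citep{mate2023}. The other stops asking a single path to deliver the target. For example, componentwise annealed transport \citep[CAT;][]{chen2026} learns one flow per mode and corrects the mode probabilities by importance sampling. The guarantees and counterexamples above concern a given path, so they leave the limits of path design open. Which targets have any usable short path? Can flows and importance weights reach targets that no such path reaches? Does the uniform Poincar\'e assumption cover only a small part of what transport can do?

The obvious candidate paths do not settle these questions. The Wasserstein geodesic is short, but its densities are generally unavailable. The path traced by the layers of a flow can be evaluated, but its scores may oscillate exponentially fast in the depth. It also misses the target whenever the flow needs reweighting.

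We show that these approaches all reach the same class of targets, up to polynomial factors. The main step converts a flow into a lossless code, and the code into a system of thin bridges joining every mode to a Gaussian. The bridges carry little probability, so adding them barely changes the target. Our results are as follows.
\begin{itemize}
\item \textbf{A characterization of the targets that can be annealed.} Short paths, accurate flows, importance-weighted mixtures of flows, and nearly optimal bits-back codes can all be converted into one another with polynomial overhead.
\item \textbf{Universality of the geometric path.} If any of these objects exists, then a density close in total variation to the target, padded with Gaussian coordinates, is reached from a Gaussian by geometric annealing with a uniform polynomial Poincar\'e constant.
\item \textbf{A characterization in the original dimension.} A short path exists on $\R^d$ itself exactly when there is such a code with logarithmically many bits per coordinate. In that case the path can again be given a uniform Poincar\'e inequality.
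\end{itemize}

That a short path yields a flow is essentially known. It combines the comparison of forward and backward processes in \citet{guo2026} with the view of stochastic samplers as flows on an enlarged space \citep{wu2020,huang2020}. To our knowledge, the converse and the passage from short length to a uniform Poincar\'e inequality are new. The closest result in spirit is the equivalence of adiabatic and circuit-based quantum computation \citep{aharonov2003,aharonov2007}. We borrow bits-back coding from \citet{hinton1993}, and its use with flows from \citet{ho2019}. The relation between sampling and compression of discrete sources is studied by \citet{trevisan2005}. Other borrowed ideas are credited where they are used.

Section~\ref{sec:setup} defines the objects being compared, and Section~\ref{sec:main} states the main theorems. Section~\ref{sec:toannealing} passes from transport to annealing, and Section~\ref{sec:totransport} goes back. Section~\ref{sec:discussion} discusses limitations and open questions. All proofs are in Appendix~\ref{sec:proofs}.

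\section{Efficient paths, flows and codes}\label{sec:setup}

We measure each object by a size $s$ and an error $\varepsilon$.

\subsection{Targets and programs}

The target is a density $p=e^{-V}$ on $\R^d$ with $V\in C^2$ and
\[
\|\nabla^2V\|\le L,\qquad \E_p\|X\|^2\le L,\qquad L\ge1.
\]
Throughout, $\varepsilon$ is below a small absolute constant and $s\ge\max\{d,L,1/\varepsilon\}$. The letter $C$ denotes absolute constants, and $\poly$ denotes a quantity bounded by $s^C$. We write $\gamma_D$ for the standard Gaussian on $\R^D$, and $\varphi,\Phi$ for the univariate normal density and distribution function.

A \emph{program} is an acyclic computation graph, and its size is its number of edges. Its gates are real constants, the four arithmetic operations, $\exp$, $\log$, $\Phi$, $\Phi^{-1}$, the threshold $\mathbf 1\{x\ge0\}$, and calls to $V$ and its first two derivatives. A gate returns zero outside its domain. This model includes the usual neural networks, with the target score as an optional input. Branching, polynomial-time operations on bit strings, and rounding of numbers bounded by $2^{\poly}$ all have programs of polynomial size. The constants may depend on $p$, as trained parameters do.

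We allow auxiliary coordinates. On $\R^D$, with $d\le D\le s$, put
\[
p^+=p\otimes\gamma_{D-d},
\]
and call a density $\pi$ \emph{accurate} if $\TV(\pi,p^+)\le\varepsilon$. The auxiliary coordinates must therefore end up nearly independent of the sample. In particular, they cannot keep a record of how it was generated.

\subsection{Annealing paths}

A \emph{reference} is a Gaussian $b$ whose mean has norm at most $s$ and whose covariance is diagonal with entries in $[1/s,s]$. A density $e^{-U}$ is \emph{regular} if $U\in C^3$, the derivatives of $U$ of orders two and three are bounded by $s$, the second moment is at most $s$, and $U,\nabla U,\nabla^2U$ have programs of size $s$. Since $\nabla U$ has mean zero, a regular density satisfies
\begin{equation}\label{eq:score}
\|\nabla U(x)\|\le s(\sqrt s+\|x\|).
\end{equation}
The same bound holds for $V$ with $L$ in place of $s$.

Let $\CP(\pi)$ be the smallest constant with $\Var_\pi(f)\le\CP(\pi)\E_\pi\|\nabla f\|^2$ for all smooth $f$. For a curve $(\rho_t)_{t\in[0,1]}$ that is absolutely continuous in $W_2$, let $\mathcal L(\rho)=\int_0^1|\dot\rho|(t)\,\rd t$ be its length. We consider three properties of the target.
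\begin{description}
\item[\pr G Geometric annealing.] There are a reference $b$ and an accurate regular density $\pi$ such that $\pi_\beta\propto b^{1-\beta}\pi^\beta$ satisfies $\CP(\pi_\beta)\le s$ for every $\beta\in[0,1]$.
\item[\pr S Short path.] There is a curve of regular densities, from a reference to an accurate density, with $\mathcal L(\rho)\le s$.
\item[\pr B Bridged target.] There are a reference $b$ and an accurate density $\pi=be^H$ with $\CP(\pi)\le s$ and $b\le s\pi$. Here $H\in C^3$ and its derivatives up to order three are bounded by $s$, and $H,\nabla H,\nabla^2H$ have programs of size $s$.
\end{description}
The inequality in \pr G is the Poincar\'e assumption of \citet{chen2026} with a single component. Property \pr S asks for no functional inequality and no particular form of the path. Property \pr B says that Langevin dynamics for $\pi$ has a spectral gap and a Gaussian warm start.

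\subsection{Transport maps and codes}

A \emph{flow of size $s$} is a $C^2$ diffeomorphism $T$ of $\R^D$ such that
\[
\|\nabla T(z)\|,\ \|\nabla T(z)^{-1}\|,\ \|\nabla^2T(z)\|\le e^{s(1+\|z\|^2)},
\]
and such that $T$ and $\nabla T$ have programs of size $s$. For each $n\ge1$, a program of size $sn$ must also compute $T^{-1}(x)$ within $2^{-n}(1+\|x\|)$. The \emph{law} of the flow is $T_\#\gamma_D$. The definition allows the exponential distortion of a deep composition, and ODE solver steps that are inverted by fixed-point iteration.
\begin{description}
\item[\pr F Accurate flow.] Some flow of size $s$ has an accurate law.
\item[\pr W Weighted flows.] There is a mixture $q$ of the laws of $J\le s$ flows of size $s$ such that $p^+(X)\le s\,q(X)$ with probability at least $1-\varepsilon$ for $X\sim p^+$.
\end{description}
In \pr W the proposal may be far from the target. By Markov's inequality, an inverse-polynomial relative effective sample size $1/\{1+\chi^2(p^+\Vert q)\}$ is enough.

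The last property concerns compression. Call a mesh $\eta$ \emph{admissible} if $1/s\le\eta\le\varepsilon^2/(4dL^2)$. For $a\in\Z^d$, let $Q_a=\eta(a+[0,1)^d)$ and $P(a)=p(Q_a)$. A bits-back code stores a cell $a$ together with $\ell(a)$ unrelated bits in a word of $m$ bits. Its net cost is $m-\ell(a)$.
\begin{description}
\item[\pr C Code.] There are an admissible mesh, an integer $m\le s$, and programs $\ell,\Enc,\Dec$ of size $s$, with $\ell(a)\in\{0,\dots,m\}$ and $\Enc(a,u)\in\{0,1\}^m$, with the following property. If $a\sim P$ and $u$ is uniform on $\{0,1\}^{\ell(a)}$, then with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:code}
\Dec(\Enc(a,u))=(a,u),\qquad m-\ell(a)\le\log_2\frac1{P(a)}+\log_2s.
\end{equation}
\end{description}
An ordinary prefix code is the special case in which $u$ is appended to the codeword of $a$.

\section{Universality of geometric annealing}\label{sec:main}

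Write $\pr X\Rightarrow\pr Y$ if property \pr X with parameters $(s,\varepsilon)$ always implies property \pr Y with parameters $(s^C,C\varepsilon)$, for an absolute constant $C$.

\subsection{The equivalence}

\begin{theorem}[Equivalence of annealing, transport and compression]\label{thm:main}
The six properties are equivalent:
\[
\pr W\Rightarrow\pr C\Rightarrow\pr B\Rightarrow\pr G\Rightarrow\pr S\Rightarrow\pr F\Rightarrow\pr W.
\]
\end{theorem}

Appendix~\ref{prf:main} assembles the proof from the propositions below. The theorem makes no reference to modes, and there may be exponentially many of them. Its implication from \pr W to \pr G has the following consequence for componentwise methods.

\begin{corollary}[One geometric path can replace components and weights]\label{cor:cat}
Let $p=\sum_{j=1}^Jw_jp_j$ with $J\le s$. Suppose that $\chi^2(p_j\Vert q^j)\le s$ for each $j$, where $q^j$ is the law of a flow of size $s$. Then \pr G and \pr F hold with parameters $(s^C,C\varepsilon)$.
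\end{corollary}

The proof is in Appendix~\ref{prf:main}. The divergences in the hypothesis are the ones that determine the variance of weight calibration in CAT. On the path given by the corollary, the convergence theorem of \citet[Section~4.2]{chen2026} applies. It states that the population residual loss decays along its gradient flow at least as fast as $\exp(-2\tau/K)$ when $\CP(\pi_\beta)\le K$ for all $\beta$ and $K\ge1$. Thus the mere existence of a usable flow implies that population training converges at an inverse-polynomial rate on some geometric path.

The error $\varepsilon$ in \pr G cannot be removed. Consider the example of \citet{chen2026}, the equal mixture of $\mathcal N(\pm\mathbf 1_d,I_d)$. The slab $\{|\mathbf 1_d^\top x|\le d/2\}$ has mass at most $e^{-d/8}$. For large $d$, a test function that rises from $0$ to $1$ across the slab gives
\[
\CP(\pi)\ge\frac{d}{C(\varepsilon+e^{-d/8})}
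\]
for every accurate $\pi$. Polynomial dependence on $1/\varepsilon$ is therefore necessary. On the other hand, this target satisfies \pr W with two translations, so Theorem~\ref{thm:main} applies to it.

\subsection{Annealing without auxiliary coordinates}

Most annealing methods work on $\R^d$ itself. This restriction corresponds to a bound on the length of the codewords.

\begin{theorem}[Annealing in the original dimension]\label{thm:dim}
For $d\ge2$, the following are equivalent in the sense of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(i)] \pr S holds with $D=d$;
\item[(ii)] \pr S holds with $D=d$ and $\CP(\rho_t)\le s$ for all $t$;
\item[(iii)] \pr B holds with $D=d$;
\item[(iv)] \pr C holds with $m\le d\log_2s$.
\end{enumerate}
Each of them implies \pr G with $D=d+1$.
\end{theorem}

Condition (iv) can be checked without any study of paths.

\begin{corollary}[Autoregressive models]\label{cor:ar}
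Let $d\ge2$ and fix an admissible mesh. Let $q$ be a law on $\Z^d\cap[-s,s]^d$ whose distribution function in lexicographic order has a program of size $s$. If $P(a)\le s\,q(a)$ with $P$-probability at least $1-\varepsilon$, then the conditions of Theorem~\ref{thm:dim} hold with parameters $(s^C,C\varepsilon)$.
\end{corollary}

Both proofs are in Appendix~\ref{prf:main}. The distribution function in the corollary has a polynomial-size program whenever the successive conditionals $q(a_i\mid a_1,\dots,a_{i-1})$ do.

\section{From transport to annealing}\label{sec:toannealing}

We now describe the three constructions that lead from \pr W to \pr G.

\subsection{From weighted flows to codes}

\begin{proposition}\label{prop:WC}
$\pr W\Rightarrow\pr C$.
\end{proposition}

See Appendix~\ref{prf:WC} for the proof. On an exponentially small cell a flow is nearly affine, so the preimage of the cell is nearly a parallelepiped. We use the lattice points of this parallelepiped as codewords, and the extra bits $u$ select one of them. This is a form of local bits-back coding \citep{ho2019}. The points are indexed by rounded triangular maps, as in reversible integer transforms \citep{hao2001}. A polynomial importance weight costs only logarithmically many bits.

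\subsection{From codes to bridges}

\begin{proposition}\label{prop:CB}
Suppose that \pr C holds with words of $m$ bits. For every $D\ge\max\{d,2\}$, property \pr B holds on $\R^D$ with size $(sD\,2^{m/D})^C$ and error $C\varepsilon$.
\end{proposition}

See Appendix~\ref{prf:CB} for the proof. Each codeword is assigned one box under the reference and one box under the target. These boxes have exponentially small volume. However, their bits are spread over $D$ coordinates, so their sides are only polynomially small when $m/D$ is logarithmic. This is how the exponential distortion of a deep flow is removed.

We move each box from its first position to its second. During the motion, half of the coordinates spell out the codeword while the other half move, and then the halves exchange roles. This geometric version of computing and uncomputing \citep{bennett1973} keeps the boxes disjoint and easy to locate. We then superpose polynomially many snapshots of the motion, in the spirit of umbrella sampling \citep{torrie1977}. Each box is connected to the reference by a bridge whose mass is proportional to its own. Hence the Poincar\'e bound does not grow with the number of boxes.

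\subsection{From bridges to a geometric path}

\begin{proposition}\label{prop:BG}
Suppose that \pr B holds on $\R^D$.
\begin{enumerate}
\item[(i)] The densities $\rho_t=(1-t^2)b+t^2\pi$ are regular with polynomial size, and they satisfy $\CP(\rho_t)\le2s^2$ and $\mathcal L(\rho)\le2s$.
\item[(ii)] Property \pr G holds on $\R^{D+1}$ with parameters $(s^C,C\varepsilon)$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{prf:BG} for the proof. The extra coordinate is a clock, like the clock register of \citet{aharonov2007}. Its means under the two endpoints are far apart, so under the geometric path it determines $\beta$ almost exactly. The potential reads the clock and presents the appropriate mixture of $b$ and $\pi$ to the other coordinates.

\section{From annealing to transport}\label{sec:totransport}

The remaining implications close the cycle.

\begin{proposition}\label{prop:GW}
$\pr G\Rightarrow\pr S\Rightarrow\pr F\Rightarrow\pr W$.
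\end{proposition}

See Appendix~\ref{prf:GW} for the proof. The first step is the length bound of \citet{chemseddine2025} and \citet{chen2026}. For the second we give a discrete-time version of the argument of \citet{guo2026}, based on the proximal sampler \citep{lee2021}.

That argument uses fresh auxiliary coordinates at every step, so it leads to long codewords. Theorem~\ref{thm:dim} needs a more economical construction.

\begin{proposition}\label{prop:SC}
If \pr S holds with $D=d$, then \pr C holds with parameters $(s^C,C\varepsilon)$ and $m\le Cd\log_2s$.
\end{proposition}

See Appendix~\ref{prf:SC} for the proof. Following \citet{neal2012}, we run a Metropolis chain as a fixed sequence of permutations. The length bound implies that the chain, started from the target, reaches the reference in polynomial time. The codeword consists of the time and the place of arrival, and the decoder runs the permutations backward.

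\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} shows that path design is as expressive as learned transport with importance weights, and that the geometric path already has this full power. It also changes what a lower bound has to show. Exponential length of one path may disappear after a small change of the endpoint. To exclude every regular path, one must show that the target has no efficient bits-back code of logarithmic redundancy.

Our results concern existence and size. They do not bound the cost of finding a flow or a code, and the path built from a flow is not a faster sampler than that flow. The polynomial exponents are large, and we have not tried to reduce them. The construction does suggest a learning problem: fit a perturbation of the target that has small mass and supplies the bridges.

Two structural questions remain open. We do not know whether every flow of polynomial size has a code with short codewords, which would make the auxiliary coordinates unnecessary. We also have not treated sequential Monte Carlo with resampling, whose discrete ancestry variables fall outside our definition of a flow.

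\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Write $\mu f=\int f\,\rd\mu$. We use the following facts about Poincar\'e constants \citep[Chapter~4]{bakry2014}. If $\nabla^2U\succeq\kappa I$, then $\CP(e^{-U})\le1/\kappa$. The constant of a product is the largest constant of a factor. A $K$-Lipschitz map multiplies the constant by at most $K^2$. Reweighting by a function with values in $[c,c']$ multiplies it by at most $c'/c$. In addition, a log-concave law on $\R$ has Poincar\'e constant at most $12$ times its variance \citep{bobkov1999}.

For probability measures $\nu\le K\mu$, Jensen's inequality gives
\begin{equation}\label{eq:means}
(\nu f-\mu f)^2\le K\Var_\mu(f).
\end{equation}
For a standard Gaussian vector $Z$, the Maurey--Pisier inequality \citep[Theorem~2.2]{pisier1986} implies
\begin{equation}\label{eq:pisier}
\E\, e^{F(Z)-\E F(Z)}\le\E\, e^{\frac54\|\nabla F(Z)\|^2}.
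\end{equation}

\begin{lemma}\label{lem:length}
Let $(\rho_t)$ be a weakly continuous curve of densities with finite second moments.
\begin{enumerate}
\item[(i)] If the curve is absolutely continuous, then every compactly supported Lipschitz $f$ satisfies $|\rho_1f-\rho_0f|\le\mathcal L(\rho)\sup_t\|\nabla f\|_{L^2(\rho_t)}$.
\item[(ii)] Suppose that $\rho_t(x)$ is $C^1$ for $0<t<1$, and that $|\frac{\rd}{\rd t}\rho_tf|\le c(t)\|\nabla f\|_{L^2(\rho_t)}$ for all $f\in C_c^\infty$, with $c\in L^2(0,1)$. Then the curve is absolutely continuous and $\mathcal L(\rho)\le\|c\|_{L^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \citet[Theorem~8.3.1]{ambrosio2005}, the curve is absolutely continuous exactly when it solves the continuity equation for some $v$ with $\int\|v_t\|_{L^2(\rho_t)}\rd t<\infty$. The minimum of this integral is $\mathcal L(\rho)$. For smooth $f$, part (i) follows by Cauchy--Schwarz, as in \citet[Section~2.2]{chen2026}. It extends to Lipschitz $f$ by mollification, because each $\rho_t$ has a density. For (ii), the functional $\nabla f\mapsto-\int\rho_t(\partial_tf)\,\rd t$ on space-time test functions has norm at most $\|c\|_{L^2}$ in $L^2(\rd t\,\rho_t)$. Its Riesz representative is a suitable $v$.
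\end{proof}

Finally, fix a mesh $\eta\le\varepsilon^2/(4dL^2)$ and put $R=\sqrt{L/\varepsilon}$. Call $a$ \emph{central} if $\|\eta a\|\le R+1$. The other cells have total mass at most $\varepsilon$. On a central cell, $\|x\|\le3R$ and $\|\nabla V\|\le4LR$, so $V$ oscillates by at most $4LR\eta\sqrt d\le\varepsilon$. With $\widehat P(a)=\eta^dp(\eta a)$, it follows that for central $a$ and $x\in Q_a$,
\begin{equation}\label{eq:cell}
P(a),\ \widehat P(a)\text{ and }\eta^dp(x)\text{ agree within a factor }e^\varepsilon\le2.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:WC}}\label{prf:WC}

\begin{proof}
Let $T_1,\dots,T_J$ be the flows and take $\eta=\varepsilon^2/(4dL^2)$. Apply $\Phi$ coordinatewise and set
\[
\Theta(x,y)=(x/\eta,\Phi(y)),\qquad S_j=\Theta\circ T_j\circ\Phi^{-1}.
\]
Up to boundaries, $\Theta$ maps $Q_a\times\R^{D-d}$ onto a unit cube $C_a$. Let $\bar p=\Theta_\#p^+$, and let $\bar q_j$ be the image under $S_j$ of the uniform law on $(0,1)^D$. Thus $\bar q_j(S_j(v))=1/|\det\nabla S_j(v)|$.

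\emph{Good points.} Let $N_0\le2^{\poly}$ be the number of central cells and put $\zeta=\varepsilon/(2s^3)$. Call $w\in C_a$ good if
\begin{enumerate}
\item[(a)] $a$ is central and $\widehat P(a)\ge\varepsilon/N_0$;
\item[(b)] the last $D-d$ coordinates of $w$ lie in $[\zeta,1-\zeta]$;
\item[(c)] for some $j$, we have $\bar q_j(w)\ge\widehat P(a)/(2s)$ and $v:=S_j^{-1}(w)\in[\zeta,1-\zeta]^D$.
\end{enumerate}
Under $\bar p$, condition (a) fails with probability at most $3\varepsilon$, and (b) with probability at most $\varepsilon$. By \pr W, outside a set of mass $\varepsilon$ there is a $j$ with $\bar p\le s\bar q_j$. The points for which such a $j$ has $v\notin[\zeta,1-\zeta]^D$ have mass at most $Js\cdot2D\zeta\le\varepsilon$. By \eqref{eq:cell}, good points therefore have mass at least $1-6\varepsilon$.

There is $\Gamma\le2^{\poly}$ such that, for each good $w$ with its $j$ and $v$, the ball $\mathcal B$ of radius $1/\Gamma$ around $v$ lies in $(0,1)^D$ and
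\begin{equation}\label{eq:Gamma}
\|\nabla S_j\|,\ \|(\nabla S_j)^{-1}\|,\ \|\nabla^2S_j\|\le\Gamma\quad\text{on }\mathcal B.
\end{equation}
Indeed, $\Phi^{-1}$ and its first two derivatives are polynomially bounded on $[\zeta/2,1-\zeta/2]$, which gives the first and third bounds. On a small enough ball, the last $D-d$ coordinates of $S_j$ then stay in this interval by (b), which gives the second.

Choose powers of two $\theta,\delta\ge2^{-\poly}$ with
\[
\theta\le\frac1{16\Gamma^3D^2},\qquad
\frac\delta\theta\le\min\Bigl\{\frac1{32\Gamma D^3},\frac{\varepsilon}{16sN_0}\Bigr\}.
\]
Divide each $C_a$ into \emph{fine cells} of side $\theta$.

\emph{Lattice points over a fine cell.} Consider a fine cell with center $c$ that contains a good point $w$. From $c$ and $j$, compute a point $v_0$ within $\delta$ of $S_j^{-1}(c)$, and put $M=\nabla S_j(v_0)^{-1}$. By \eqref{eq:Gamma}, $\|v_0-v\|\le\Gamma\sqrt D\,\theta$. Since $\log|\det\nabla S_j|$ is $D\Gamma^2$-Lipschitz on $\mathcal B$,
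\[
|\det M|\ge\bar q_j(w)/2\ge\widehat P(a)/(4s).
\]
Gaussian elimination with partial pivoting gives $M=\Pi\mathsf L\mathsf U\Delta$. Here $\Pi$ is a permutation, $\mathsf L$ is unit lower triangular with entries bounded by one, $\mathsf U$ is unit upper triangular, and $\Delta$ is diagonal. The diagonal of $(\mathsf U\Delta)^{-1}=M^{-1}\Pi\mathsf L$ shows that $|\Delta_{ii}|\ge1/(\Gamma D)$. Define
\[
\mathcal K=\Bigl\{k\in\Z^D:\ |k_i|\le\frac{\theta}{2\delta}\Bigl(1-\frac1{2D}\Bigr)|\Delta_{ii}|\text{ for all }i\Bigr\}.
\]
Because $\theta|\Delta_{ii}|/\delta\ge4D$,
\begin{equation}\label{eq:count}
|\mathcal K|\ge\Bigl(1-\frac1{2D}\Bigr)^{2D}\Bigl(\frac\theta\delta\Bigr)^D|\det M|
\ge\Bigl(\frac\theta\delta\Bigr)^D\frac{\widehat P(a)}{16s}=:n(a)\ge1.
\end{equation}
For $k\in\mathcal K$, set
\[
\iota(k)=\delta\bigl(\lfloor v_0/\delta\rfloor+\Pi\lfloor\mathsf L\lfloor\mathsf Uk\rfloor\rfloor\bigr).
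\]
A rounded unit triangular map is a bijection of $\Z^D$ that can be inverted by substitution. Hence $k$ can be recovered from $\iota(k)$. Since $\|\mathsf L^{-1}\|\le2^D$, all numbers being rounded are bounded by $2^{\poly}$.

Put $\xi=\delta\Delta^{-1}k$, so that $\|\xi\|_\infty\le\theta/2-\theta/(4D)$. We have $\|\iota(k)-v_0-M\xi\|_\infty\le3D\delta$. Thus $\|\iota(k)-v_0\|\le\Gamma\sqrt D\,\theta$ and $\iota(k)\in\mathcal B$. Taylor's formula at $v_0$ gives
\[
\|S_j(\iota(k))-c-\xi\|\le4\Gamma D^{3/2}\delta+\Gamma^3D\theta^2<\frac\theta{4D}.
\]
So $S_j(\iota(k))$ lies in the fine cell we started from.

\emph{The code.} If $a$ satisfies (a), put $\ell(a)=D\log_2(1/\theta)+\lfloor\log_2n(a)\rfloor$. Otherwise put $\ell(a)=0$. The first $D\log_2(1/\theta)$ bits of $u$ select a fine cell of $C_a$. The remaining bits select $k\in\mathcal K$ in mixed radix, which \eqref{eq:count} permits. The codeword is $(j,\iota(k))$, of length
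\[
m=\lceil\log_2J\rceil+D\log_2(1/\delta).
\]
The decoder applies $S_j$, reads off $a$ and the fine cell, recomputes $v_0$ and the factorization, and recovers $k$. The encoder tries each $j$ and keeps the first one that decodes correctly.

Decoding succeeds whenever the selected fine cell contains a good point. In that case $0\le m-\ell(a)\le\log_2\{128s^2/P(a)\}$. On central cubes, the law that draws $a\sim P$ and then a uniform point of $C_a$ is at most $2\bar p$. The failure probability is therefore at most $13\varepsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:CB}}\label{prf:CB}

\begin{proof}
In this proof, $\poly$ refers to polynomials in $sD\,2^{m/D}$. Let $b=\mathcal N(0,R^2I_d)\otimes\gamma_{D-d}$, and let $\Psi:\R^D\to(0,1)^D$ apply the marginal distribution functions of $b$. For a box $E$ in the unit cube, let $b_E$ be $b$ conditioned on $\Psi^{-1}(E)$. We ignore the boundaries of boxes.

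\emph{Step 1: two boxes for each codeword.} Call $z\in\{0,1\}^m$ \emph{active} if $\Dec(z)$ is a pair $(a,u)$ with $a$ central and $u\in\{0,1\}^{\ell(a)}$, if $\Enc(a,u)=z$, and if
\[
w_z:=\widehat P(a)2^{-\ell(a)}\le2s\,2^{-m}.
\]
A program can test this. By \eqref{eq:cell}, every pair that satisfies \eqref{eq:code} and has $a$ central comes from exactly one active word. Below, $z$ ranges over active words.

For a box $E$ and a word $u$, let $E[u]$ be the sub-box obtained by repeated bisection, cycling through the coordinates and choosing halves according to $u$. Define
\[
I_z=(0,1)^D[z],\qquad J_z=\Psi(Q_a\times\R^{D-d})[u].
\]
The boxes $I_z$ are disjoint, and so are the boxes $J_z$. All their sides are at least $\kappa=\varphi(3)\eta R^{-1}2^{-\lceil m/D\rceil}$. Moreover,
\begin{equation}\label{eq:ends}
\sum_zw_zb_{I_z}\le2s\,b,\qquad\Bigl\|\sum_zw_zb_{J_z}-p^+\Bigr\|_{L^1}\le C\varepsilon.
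\end{equation}
The first bound holds because $I_z$ has volume $2^{-m}$. For the second, sum over all pairs $(a,u)$ with $a$ central. The result is $\sum_a\widehat P(a)\,b(\cdot\mid Q_a\times\R^{D-d})$. On central cells it is within a factor $e^{2\varepsilon}$ of $p^+$, since $V$ and $\|x\|^2/(2R^2)$ each oscillate by at most $\varepsilon$ on such a cell. The inactive pairs and the other cells contribute at most $C\varepsilon$.

\emph{Step 2: moving the boxes.} Split the coordinates into two groups of sizes $\lfloor D/2\rfloor$ and $\lceil D/2\rceil$. Put $K=2^{\lceil m/\lfloor D/2\rfloor\rceil}$. Then $z$ can be written in base $K$ with one digit for each coordinate of either group. Cut $(0,1)$ into $n=\lceil(K+1)/\kappa\rceil\le\poly$ equal intervals, and label the $i$th by $i\bmod K$. Every interval of length $\kappa$ contains a grid interval with each label.

Let $E$ be a box in one group of coordinates, with sides at least $\kappa$. In each side, take the leftmost grid interval whose label is the corresponding digit of $z$. Call the product of these intervals $E^z$. Every point of $E^z$ determines $z$ through its labels.

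Write $I_z=I\times I'$ and $J_z=J\times J'$ according to the two groups, and perform the four moves
\[
I\times I'\ \to\ I\times(I')^z\ \to\ J^z\times(I')^z\ \to\ J^z\times J'\ \to\ J\times J'.
\]
In each move, interpolate the endpoints of the sides linearly for one unit of time. This gives boxes $E_z(t)$, $0\le t\le4$, whose sides are at least $1/n$ and whose endpoints move at speed at most one.

At any fixed time, a point of $E_z(t)$ determines $z$. In the first move the point lies in $I_z$. In the second and third moves, one group of its coordinates spells $z$. In the fourth move it lies in $J_z$, which gives $(a,u)$ and hence $z=\Enc(a,u)$. So the boxes at time $t$ are disjoint. Given any point, a program of polynomial size can compute the only candidate $z$, test whether it is active, and test whether the point lies in $E_z(t)$.

\emph{Step 3: smoothing the boxes.} Put $k=\lceil D\log n\rceil+4$, $r=\lceil kD/\varepsilon\rceil$, and
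\[
\phi(y)=\bigl(1-2(2y-1)^{2r}\bigr)_+^k.
\]
This function is $C^3$, log-concave, bounded by one, and supported in $[\frac1{8r},1-\frac1{8r}]$. Bernoulli's inequality gives $\int\phi\ge1-k/r$, so $Z:=(\int\phi)^D\ge1-\varepsilon$. For $E=\prod_i(l_i,l_i+e_i)$, set
\[
\phi_E(y)=Z^{-1}\prod_ie_i^{-1}\phi\bigl((y_i-l_i)/e_i\bigr),\qquad\nu_E=(\phi_E\circ\Psi)\,b.
\]
Then $\nu_E$ is a probability measure with $\nu_E\le Z^{-1}b_E$. In particular, $\TV(\nu_E,b_E)\le\varepsilon$.

The density $\phi_E$ is a product of log-concave laws on $(0,1)$, so its Poincar\'e constant is at most $3$. If the sides of $E$ are at least $1/n$, its support is at distance at least $1/(8rn)$ from the boundary of the cube. There $\Psi^{-1}$ is $16Rrn$-Lipschitz. Hence $\CP(\nu_E)\le C_0:=3(16Rrn)^2$.

Let $N=32nD$ and $\nu_{z,j}=\nu_{E_z(4j/N)}$ for $0\le j\le N$. The uniform laws on two consecutive boxes are within $8nD/N=1/4$ in total variation. Thus $\TV(\nu_{z,j-1},\nu_{z,j})\le1/2$, and some probability measure is dominated by both $2\nu_{z,j-1}$ and $2\nu_{z,j}$. Writing $\sigma_{z,j}^2=\Var_{\nu_{z,j}}(F)$, we obtain from \eqref{eq:means}
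\begin{equation}\label{eq:chain}
|\nu_{z,j}F-\nu_{z,j-1}F|\le\sqrt2\,(\sigma_{z,j-1}+\sigma_{z,j}).
\end{equation}

\emph{Step 4: the bridged target.} Define $g_j$ by $g_jb=\sum_zw_z\nu_{z,j}$. Put $A=N/\varepsilon$ and
\[
f=1+\sum_{j<N}g_j+Ag_N,\qquad\pi=\frac{fb}{\int f\,\rd b},\qquad H=\log\frac\pi b.
\]
By \eqref{eq:ends}, we have $g_0\le4s$ and $\|g_Nb-p^+\|_{L^1}\le C\varepsilon$. All the measures $g_jb$ have the same mass, which is within $C\varepsilon$ of one. The last term of $f$ therefore carries all but $C\varepsilon$ of the mass of $\pi$, and $\TV(\pi,p^+)\le C\varepsilon$. Also $\int f\,\rd b\le5A$, so $b\le5A\pi$.

For the Poincar\'e inequality, subtract a constant so that $bF=0$. Summing \eqref{eq:chain} and applying Cauchy--Schwarz gives, for all $z$ and $j$,
\[
\nu_{z,j}F^2\le2\,\nu_{z,0}F^2+17(N+1)\sum_{i=0}^N\sigma_{z,i}^2.
\]
Multiply by $w_z$ and sum over $z$. Using $g_0\le4s$ and $\CP(\nu_{z,i})\le C_0$, we get
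\[
\int F^2g_j\,\rd b\le8s\int F^2\,\rd b+17(N+1)C_0\int\|\nabla F\|^2\sum_ig_i\,\rd b.
\]
Now $\int F^2\rd b\le R^2\int\|\nabla F\|^2\rd b$ and $1+\sum_ig_i\le f$. Summing over $j$ with the coefficients in $f$ gives $\pi F^2\le\poly\cdot\pi\|\nabla F\|^2$.

It remains to bound $H$ and its derivatives. The boxes in one snapshot are disjoint, so $g_j\le4n^D\le e^k$ and $|H|\le\poly$. Near a point where $g_j>0$, we can write $g_j=\vartheta^k$. Here $\vartheta$ is a constant at most $e$ times a product of $D$ factors, each with values in $[0,1]$ and polynomially bounded derivatives up to order three. For $1\le i\le3$, it follows that
\[
\|\nabla^ig_j\|\le\poly\cdot\max_{1\le l\le3}\vartheta^{k-l}\le\poly\cdot(1+g_j).
\]
These derivatives vanish where $g_j=0$. Hence $\|\nabla^if\|\le\poly\cdot f$, and the derivatives of $H$ up to order three are polynomially bounded. Finally, by Step 2, a program evaluates $H$ and its derivatives by locating at most one box in each of the $N+1$ snapshots.
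\end{proof}

\subsection{Proof of Proposition~\ref{prop:BG}}\label{prf:BG}

\begin{proof}
(i) Let $bF=0$. By \eqref{eq:means}, $(\pi F)^2\le s\Var_\pi(F)$. Therefore
\[
bF^2\le s\,b\|\nabla F\|^2,\qquad\pi F^2\le(1+s)s\,\pi\|\nabla F\|^2.
\]
So every mixture of $b$ and $\pi$ has Poincar\'e constant at most $2s^2$. Moreover, for any $F\in C_c^\infty$,
\[
\Bigl|\frac{\rd}{\rd t}\rho_tF\Bigr|=2t|\pi F-bF|\le2ts\|\nabla F\|_{L^2(\pi)}\le2s\|\nabla F\|_{L^2(\rho_t)},
\]
and Lemma~\ref{lem:length}(ii) bounds the length. The function $\log(1-t^2+t^2e^H)$ and its first three derivatives are polynomially bounded. A density that is at most $e^{\poly}$ times a reference has a polynomial second moment, by the Gaussian tail bound. This proves regularity.

(ii) Fix a $C^3$ piecewise polynomial $\chi:\R\to[0,1]$ that is supported in $[1/3,2]$ and equals one on $[1/2,1]$. Put $\lambda=2s+2\log(1/\varepsilon)$ and
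\[
G(t,x)=\frac{\chi(t)}t\log\bigl(1+\varepsilon^{-1}e^{\lambda(t-1)+H(x)}\bigr).
\]
The function $G$ and its derivatives up to order three are bounded by some $M$ with $1\le M\le\poly$. Let $\mu_\beta\propto b\,e^{\beta G(\beta,\cdot)}$. For $\beta\in[1/2,1]$, this is a mixture of $b$ and $\pi$. For $\beta\le1/2$, we have $0\le\beta G(\beta,\cdot)\le\log2$. In both cases $\CP(\mu_\beta)\le2s^2$. Also $\mu_1\propto\varepsilon b+\pi$, so $\TV(\mu_1,\pi)\le\varepsilon$.

With $\Lambda=M/\varepsilon$, define on $\R^{D+1}$
\[
\tilde b=b\otimes\mathcal N(-\Lambda,1),\qquad\tilde\pi(x,\tau)\propto b(x)\varphi(\tau)\,e^{G(1+\tau/\Lambda,\,x)}.
\]
As in (i), $\tilde\pi$ is regular with polynomial size. In the variable $y=\tau+(1-\beta)\Lambda$, the geometric path from $\tilde b$ to $\tilde\pi$ is
\[
\tilde\pi_\beta(x,y)\propto\mu_\beta(x)\varphi(y)e^{r(x,y)},\qquad
r(x,y)=\beta\bigl\{G(\beta+y/\Lambda,x)-G(\beta,x)\bigr\}.
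\]
Here $|r|\le\varepsilon|y|$ and $|\partial_y^2r|\le1/2$. Since $\int\varphi(y)(e^{\varepsilon|y|}-1)\,\rd y\le2\varepsilon$, taking $\beta=1$ gives $\TV(\tilde\pi,\mu_1\otimes\gamma_1)\le2\varepsilon$. So $\tilde\pi$ has error at most $4\varepsilon$.

For every $\beta$ and $x$, we have $\int\varphi\,e^{r}\,\rd y\in[1/2,2]$. The $x$-marginal of $\tilde\pi_\beta$ therefore has Poincar\'e constant at most $8s^2$. The conditional law of $y$ given $x$ is $1/2$-strongly log-concave, and its density on $[0,1]$ is at least $1/11$. For smooth $F$, let $\bar F(x)=\int_0^1F(x,y)\,\rd y$. By \eqref{eq:means} and Jensen's inequality,
\begin{align*}
\E[(F-\bar F)^2\mid x]&\le12\Var(F\mid x)\le24\,\E[(\partial_yF)^2\mid x],\\
\|\nabla\bar F(x)\|^2&\le11\,\E[\|\nabla_xF\|^2\mid x].
\end{align*}
Consequently,
\[
\Var_{\tilde\pi_\beta}(F)\le2\E(F-\bar F)^2+2\Var(\bar F)\le(48+176s^2)\,\E_{\tilde\pi_\beta}\|\nabla F\|^2.\qedhere
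\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:GW}}\label{prf:GW}

\begin{proof}
$\pr G\Rightarrow\pr S$. Let $h=\log(\pi/b)$. We have $\frac{\rd}{\rd\beta}\pi_\beta f=\operatorname{Cov}_{\pi_\beta}(f,h)$, so Lemma~\ref{lem:length}(ii) gives
\[
\mathcal L^2\le s\int_0^1\Var_{\pi_\beta}(h)\,\rd\beta=s(\pi h-bh).
\]
The right side is polynomial by \eqref{eq:score} and the moment bounds. The second moment of $\pi_\beta$ is then polynomial because $W_2(\pi_\beta,b)\le\mathcal L$. Its potential is a convex combination of the endpoint potentials plus a constant, so $\pi_\beta$ is regular.

$\pr S\Rightarrow\pr F$. Put $N=\lceil1120s^9/\varepsilon^6\rceil$ and $\sigma^2=s^2/(N\varepsilon^2)$. Choose densities $\mu_k=e^{-U_k}$ on the path, with $\mu_0=b$, $\mu_N=\rho_1$, and $W_2(\mu_{k-1},\mu_k)\le s/N$. Define two laws on trajectories $(X_0,Y_1,X_1,\dots,Y_N,X_N)$, using independent standard Gaussian noise:
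\begin{align*}
\mathbf F:\quad&X_0\sim\mu_0,&Y_k&=X_{k-1}+\sigma\xi_k,&X_k&=Y_k-\sigma^2\nabla U_k(Y_k)+\sigma\zeta_k;\\
\mathbf B:\quad&X_N\sim\mu_N,&Y_k&=X_k+\sigma\xi_k',&X_{k-1}&=Y_k-\sigma^2\nabla U_{k-1}(Y_k)+\sigma\zeta_k'.
\end{align*}
We show that both are close to a third law $\mathbf R$.

Let $\kappa_k$ be the law of $(X,X+\sigma Z)$ with $X\sim\mu_k$ and independent $Z\sim\gamma_D$. Take an optimal coupling $(X,X')$ of $\mu_{k-1}$ and $\mu_k$, and put $Y=(X+X')/2+\sigma Z$. Let $\alpha_k$ and $\alpha_k'$ be the laws of $(X,Y)$ and $(X',Y)$. Conditioning on $(X,X')$ and using data processing gives
\[
\KL(\alpha_k\Vert\kappa_{k-1}),\ \KL(\alpha_k'\Vert\kappa_k)\le\delta:=\frac{s^2}{8N^2\sigma^2}.
\]
Let $\mathbf R$ be the Markov chain in which $(X_{k-1},Y_k)\sim\alpha_k$ and $(X_k,Y_k)\sim\alpha_k'$.

Fix $k$ and $y$, and let $g=\mathcal N(y-\sigma^2\nabla U_k(y),\sigma^2I)$. The conditional law $\kappa=\kappa_k(\cdot\mid y)$ is proportional to $e^{-r}g$, where $r(x)=U_k(x)-\nabla U_k(y)\cdot x$ satisfies $\|\nabla r(x)\|\le s\|x-y\|$. Jensen's inequality and \eqref{eq:pisier} give
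\begin{align*}
\log\int\Bigl(\frac{\rd\kappa}{\rd g}\Bigr)^2\rd g
&\le\log\E_g\,e^{-2(r-\E_gr)}\\
&\le\log\E\exp\bigl\{10s^2\sigma^4(\|Z\|^2+\sigma^2\|\nabla U_k(y)\|^2)\bigr\}\\
&\le20s^2\sigma^4\bigl(D+\|\nabla U_k(y)\|^2\bigr).
\end{align*}
Since $\E_{\mathbf R}\|Y_k\|^2\le2s$, \eqref{eq:score} shows that the last expression has mean at most $140s^5\sigma^4$ under $\mathbf R$. For any law $\alpha$, the variational formula for relative entropy gives
\[
\KL(\alpha\Vert g)\le2\KL(\alpha\Vert\kappa)+\log\int(\rd\kappa/\rd g)^2\,\rd g.
\]
Apply this with $\alpha=\alpha_k'(\cdot\mid y)$. The chain rule then yields
\[
\KL(\mathbf R\Vert\mathbf F)\le N(3\delta+140s^5\sigma^4)\le\varepsilon^2/2.
\]
The construction is symmetric under time reversal, so the same bound holds for $\mathbf B$. By Pinsker's inequality, $\TV(\mathbf F,\mathbf B)\le\varepsilon$.

Let $A_{\mathbf F}$ map the standardized $X_0$ and the forward noise to the trajectory. Let $A_{\mathbf B}$ map $X_N$ and the backward noise to the trajectory. Each is a composition of $O(N)$ triangular $C^2$ maps with explicit inverses. These maps and their inverses have polynomially bounded first and second derivatives. Thus $T=A_{\mathbf B}^{-1}\circ A_{\mathbf F}$ is a flow of polynomial size, and
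\[
\TV\bigl(T_\#\gamma_{(2N+1)D},\ \rho_1\otimes\gamma_{2ND}\bigr)=\TV(\mathbf F,\mathbf B)\le\varepsilon.
\]
Its law has error at most $2\varepsilon$.

$\pr F\Rightarrow\pr W$. This follows from $p^+\{p^+>2q\}\le2\TV(p^+,q)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:SC}}\label{prf:SC}

\begin{proof}
\emph{Discretization.} Put $r=s/\varepsilon$. Choose an inverse-polynomial mesh $\eta\le\varepsilon^2/(4dL^2)$ such that, inside $[-4r,4r]^d$, every $\rho_t$ changes by a factor of at most two over distance $2\eta\sqrt d$. This is possible by \eqref{eq:score}. Let
\[
\mathcal G=\{a\in\Z^d:\|\eta a\|_\infty\le3r\},\qquad m_0=\lceil\log_2|\mathcal G|\rceil\le Cd\log_2s.
\]
For regular densities $\rho,\rho'$, apply \eqref{eq:score} to $\log(\rho/\rho')$ along an optimal coupling. This gives
\[
\KL(\rho\Vert\rho')+\KL(\rho'\Vert\rho)\le6s^{3/2}W_2(\rho,\rho').
\]
By the length bound and Pinsker's inequality, there are densities $\mu_0=b,\mu_1,\dots,\mu_N=\rho_1$ on the path, with $N\le\poly$, such that
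\begin{equation}\label{eq:net}
\min_k\TV(\rho_t,\mu_k)\le\frac{\eta^2}{2dr^2}\qquad\text{for every }t.
\end{equation}

Consider the nearest-neighbor graph on $\{0,1\}\times\mathcal G$. Let $n(0,a)$ be the least power of two that is at least $\max\{1,2^{m_0}\eta^db(\eta a)\}$. Define $n(1,a)$ in the same way, with $\sum_k\mu_k$ in place of $b$. Then $\sum_vn(v)\le2^{m_0}(4N+10)$. Choose a power of two $T\le\poly$ with
\[
\delta:=\frac{(2d+1)(4N+10)}T\le\frac{\eta^2}{4r^2},
\]
and put $m=m_0+3+\log_2T$. Every $n(v)$ divides $2^m$.

\emph{Random permutations.} Let $\Omega=\{(v,u):u\in\Z,\ 0\le u<n(v)\}$. Split the edges of the graph into $2d+1$ matchings, by direction and parity. One step draws a uniform matching and a uniform $\omega\in\{0,\dots,2^m-1\}$. It first replaces $u$ by $u+\omega\bmod n(v)$. Then, if $v$ is matched to $v'$ and $u<n(v')$, it replaces $v$ by $v'$. For fixed draws, this is an explicitly invertible permutation of $\Omega$.

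Under independent draws, and for any initial $u$, the vertex follows the Metropolis chain with
\[
K(v,v')=\frac1{2d+1}\min\Bigl\{1,\frac{n(v')}{n(v)}\Bigr\}
\]
for neighbors $v,v'$. This chain is reversible with respect to $n$.

\emph{The hitting time.} Let $\tau$ be the first time the chain is in $\{0\}\times\mathcal G$, and put $F(v)=1-\E_v(1-1/T)^\tau$. Then $0\le F\le1$, and $F=0$ on $\{0\}\times\mathcal G$. Elsewhere, $(I-K)F=K(1-F)/T\le1/T$. Taking the inner product with $F$ in $L^2(n)$ gives
\begin{equation}\label{eq:energy}
2^{-m_0}\sum_{\text{edges }vv'}\min\{n(v),n(v')\}\,\bigl(F(v)-F(v')\bigr)^2\le\delta.
\end{equation}

Let $\tilde F$ be the multilinear interpolation of the values $F(1,a)$ at the points $\eta a$. At each point, $\tilde F$ is a convex combination of vertex values. Likewise, $\eta\,\partial_i\tilde F$ is a convex combination of differences along edges in direction $i$. Each coefficient has integral $\eta^d$ and is supported within $2\eta\sqrt d$ of the vertices involved. Let $\mathcal B$ be the ball of radius $2r$ about the origin. Jensen's inequality and \eqref{eq:energy} give
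\[
\int_{\mathcal B}\tilde F^2\,\rd b\le2\delta,\qquad
\int_{\mathcal B}\|\nabla\tilde F\|^2\,\rd\mu_k\le\frac{2\delta}{\eta^2}\quad\text{for every }k.
\]
The first bound uses the edges between the two levels, and the second uses the edges within level one. Since $\|\nabla\tilde F\|^2\le d/\eta^2$, \eqref{eq:net} implies $\int_{\mathcal B}\|\nabla\tilde F\|^2\,\rd\rho_t\le1/r^2$ for every $t$.

Let $f=\chi\tilde F$, where $\chi(x)=\min\{1,(2-\|x\|/r)_+\}$. Then $\|\nabla f\|_{L^2(\rho_t)}\le2/r$, and Lemma~\ref{lem:length}(i) gives
\[
\rho_1f\le\sqrt{2\delta}+2s/r\le3\varepsilon.
\]
If $\|\eta a\|\le r-1$, the coefficient of $F(1,a)$ in $\rho_1f$ is at least $\rho_1(Q_a)/4$. The other cells have $\rho_1$-mass at most $\varepsilon$. Also $\Pr_v(\tau>T)\le2F(v)$ and $\TV(\rho_1,p)\le\varepsilon$. Hence, for $a\sim P$, with probability at least $1-C\varepsilon$ we have $a\in\mathcal G$ and the chain started at $(1,a)$ has $\tau\le T$. By averaging, we can fix the $T$ draws so that this remains true when $u$ is uniform below $n(1,a)$.

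\emph{The code.} Put $\ell(a)=\log_2n(1,a)$ on $\mathcal G$, and $\ell(a)=0$ elsewhere. The encoder starts from $((1,a),u)$ and applies the fixed permutations. It outputs $\tau\in\{1,\dots,T\}$ and an index of the state at time $\tau$. The decoder undoes the first $\tau$ permutations.

To index the states at level zero, list $a\in\mathcal G$ in lexicographic order and assign them consecutive half-open intervals of lengths $1+2^{m_0+2}b(Q_a)\ge n(0,a)$. The index of $((0,a),u)$ is $u$ plus the first integer in the interval of $a$. The total length is at most $5\cdot2^{m_0}$, so $m_0+3$ bits suffice. The endpoints have polynomial-size programs because $b$ is a product measure, and the index is inverted by bisection.

Finally, $m-\ell(a)\le\log_2\{16T/\rho_1(Q_a)\}$ on $\mathcal G$. Since $P(a)\le2\rho_1(Q_a)$ with $P$-probability at least $1-2\varepsilon$, this proves \eqref{eq:code} with polynomial size.
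\end{proof}

\subsection{Proofs of the theorems and corollaries}\label{prf:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Proposition~\ref{prop:WC}, Proposition~\ref{prop:CB} with $D=\max\{d,m,2\}$, Proposition~\ref{prop:BG}(ii), and Proposition~\ref{prop:GW}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cat}]
Let $q=\sum_jw_jq^j$. Joint convexity gives $\chi^2(p\Vert q)\le s$, that is, $\E_p[p/q]\le s+1$. By Markov's inequality, \pr W holds with size $(s+1)/\varepsilon$ and error $\varepsilon$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Proposition~\ref{prop:SC} shows that (i) implies (iv). Under (iv) we have $2^{m/d}\le s$, so Proposition~\ref{prop:CB} with $D=d$ gives (iii). Proposition~\ref{prop:BG}(i) then gives (ii), which contains (i). The last claim is Proposition~\ref{prop:BG}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ar}]
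Let $m=\lceil\log_2\{s(3s)^d/\varepsilon\}\rceil\le Cd\log_2s$. The cells with $P(a)\le s\,q(a)$ and $q(a)<2^{-m}$ have $P$-mass at most $\varepsilon$. If $q(a)\ge2^{-m}$, put $\ell(a)=\lfloor\log_2(2^mq(a))\rfloor$; otherwise put $\ell(a)=0$. The distribution function of $q$ divides $[0,2^m)$ into half-open intervals of lengths $2^mq(a)$. Encode $(a,u)$ as $u$ plus the first integer in the interval of $a$, and decode by bisection. With probability at least $1-2\varepsilon$, decoding is correct and $m-\ell(a)\le\log_2\{2s/P(a)\}$. This is condition (iv) of Theorem~\ref{thm:dim}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aharonov and Ta-Shma(2003)]{aharonov2003}
Aharonov, D. and Ta-Shma, A. (2003). Adiabatic quantum state generation and statistical zero knowledge. In \emph{STOC}.

\bibitem[Aharonov et~al.(2007)]{aharonov2007}
Aharonov, D., van Dam, W., Kempe, J., Landau, Z., Lloyd, S., and Regev, O. (2007). Adiabatic quantum computation is equivalent to standard quantum computation. \emph{SIAM Journal on Computing}, 37.

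\bibitem[Albergo and Vanden-Eijnden(2025)]{albergo2025}
Albergo, M.~S. and Vanden-Eijnden, E. (2025). NETS: A non-equilibrium transport sampler. In \emph{ICML}.

\bibitem[Ambrosio et~al.(2005)]{ambrosio2005}
Ambrosio, L., Gigli, N., and Savar\'e, G. (2005). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser.

\bibitem[Bakry et~al.(2014)]{bakry2014}
Bakry, D., Gentil, I., and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

\bibitem[Bennett(1973)]{bennett1973}
Bennett, C.~H. (1973). Logical reversibility of computation. \emph{IBM Journal of Research and Development}, 17.

\bibitem[Bobkov(1999)]{bobkov1999}
Bobkov, S.~G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Annals of Probability}, 27.

\bibitem[Chehab et~al.(2025)]{chehab2025}
Chehab, O., Korba, A., Stromme, A., and Vacher, A. (2025). Provable convergence and limitations of geometric tempering for Langevin dynamics. In \emph{ICLR}.

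\bibitem[Chemseddine et~al.(2025)]{chemseddine2025}
Chemseddine, J., Wald, C., Duong, R., and Steidl, G. (2025). Neural sampling from Boltzmann densities: Fisher--Rao curves in the Wasserstein geometry. In \emph{ICLR}.

\bibitem[Chen and Liu(2026)]{chen2026}
Chen, H. and Liu, S. (2026). Transport along local annealing paths: Wasserstein geometry and multimodal sampling. arXiv:2611.05605.

\bibitem[Guo et~al.(2025)]{guo2025}
Guo, W., Tao, M., and Chen, Y. (2025). Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. In \emph{ICLR}.

\bibitem[Guo et~al.(2026)]{guo2026}
Guo, W., Tao, M., and Chen, Y. (2026). Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. In \emph{ICLR}. arXiv:2502.04575.

\bibitem[Hao and Shi(2001)]{hao2001}
Hao, P. and Shi, Q. (2001). Matrix factorizations for reversible integer mapping. \emph{IEEE Transactions on Signal Processing}, 49.

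\bibitem[He et~al.(2026)]{he2026}
He, Y., Jiang, T., Lei, Z., Wang, S., and Zhang, C. (2026). Understanding simulated annealing: from weak Poincar\'e inequalities to a discrete optimal transport framework. arXiv:2605.05877.

\bibitem[Hinton and van Camp(1993)]{hinton1993}
Hinton, G.~E. and van Camp, D. (1993). Keeping the neural networks simple by minimizing the description length of the weights. In \emph{COLT}.

\bibitem[Ho et~al.(2019)]{ho2019}
Ho, J., Lohn, E., and Abbeel, P. (2019). Compression with flows via local bits-back coding. In \emph{NeurIPS}.

\bibitem[Huang et~al.(2020)]{huang2020}
Huang, C.-W., Dinh, L., and Courville, A. (2020). Augmented normalizing flows: Bridging the gap between generative flows and latent variable models. arXiv:2002.07101.

\bibitem[Lee et~al.(2021)]{lee2021}
Lee, Y.~T., Shen, R., and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. In \emph{COLT}.

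\bibitem[M\'at\'e and Fleuret(2023)]{mate2023}
M\'at\'e, B. and Fleuret, F. (2023). Learning interpolations between Boltzmann densities. \emph{Transactions on Machine Learning Research}.

\bibitem[Neal(2001)]{neal2001}
Neal, R.~M. (2001). Annealed importance sampling. \emph{Statistics and Computing}, 11.

\bibitem[Neal(2012)]{neal2012}
Neal, R.~M. (2012). How to view an MCMC simulation as a permutation, with applications to parallel simulation and improved importance sampling. arXiv:1205.0070.

\bibitem[Pisier(1986)]{pisier1986}
Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer.

\bibitem[Tawn et~al.(2020)]{tawn2020}
Tawn, N.~G., Roberts, G.~O., and Rosenthal, J.~S. (2020). Weight-preserving simulated tempering. \emph{Statistics and Computing}, 30.

\bibitem[Torrie and Valleau(1977)]{torrie1977}
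Torrie, G.~M. and Valleau, J.~P. (1977). Nonphysical sampling distributions in Monte Carlo free-energy estimation: Umbrella sampling. \emph{Journal of Computational Physics}, 23.

\bibitem[Trevisan et~al.(2005)]{trevisan2005}
Trevisan, L., Vadhan, S., and Zuckerman, D. (2005). Compression of samplable sources. \emph{Computational Complexity}, 14.

\bibitem[Wu et~al.(2020)]{wu2020}
Wu, H., K\"ohler, J., and No\'e, F. (2020). Stochastic normalizing flows. In \emph{NeurIPS}.

\end{thebibliography}

\end{document}
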